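# HOW FAR CAN RANDOMIZATION ACCELERATE CONSTANT-STEPSIZE LANGEVIN MONTE CARLO?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The randomized Taylor and Runge–Kutta Langevin Monte Carlo algorithms (RT-LMC and RRK-LMC) were recently introduced with a $\mathcal W_2$-error bound $O(dh^{3/2})$ and a mixing time $\tilde O(d^{2/3}\epsilon^{-2/3})$. For accuracies $d^{-1/4}\le\epsilon\le1$, we determine up to logarithms how far this mixing time can be improved.

We prove that $\tilde\Omega(d^{1/3}\epsilon^{-2/3})$ steps are necessary for every scheme that follows the Brownian increments with a small constant stepsize, obeys a second-moment bound, and makes a bounded number of derivative queries per step. The scheme may be nonlinear and randomized, have unlimited memory, and use derivative tensors of any fixed order, but it may not use values of the potential. The hard potentials are strongly convex, with Hessian Lipschitz constant at most $d^{-1/4}$.

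We also show that RT-LMC and RRK-LMC attain this limit. Under gradient Lipschitz, dissipativity and ergodicity conditions, their error is $O(\sqrt d\,h^{3/2}\log^3(1/h))$. Neither convexity nor a Lipschitz Hessian is needed.

## 1 INTRODUCTION

Many algorithms for drawing a sample from $\pi(\mathrm dx)\propto e^{-U(x)}\mathrm dx$ on $\mathbb R^d$ discretize the overdamped Langevin dynamics

$$\mathrm dX(t)=f(X(t))\,\mathrm dt+\sqrt2\,\mathrm dW(t),\qquad f:=-\nabla U. \tag{1}$$

The Euler discretization is Langevin Monte Carlo (LMC). Methods of order 1.5 include the Taylor scheme of Sabanis & Zhang (2019) and the Runge–Kutta schemes of Li et al. (2019) and Yang & Wang (2026).

Anonymous (2027) obtained the same order by adding a correction to the randomized midpoint rule of Shen & Lee (2019). Let $t_k=kh$, let $\tau_k$ be i.i.d. uniform on $[0,1]$ and independent of $W$, and put $t_k^\tau=t_k+\tau_kh$. The two algorithms are

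$$\begin{aligned}\bar Y_k&=Y_k+\tau_khf(Y_k)+\sqrt2\,(W(t_k^\tau)-W(t_k)),\\ Y_{k+1}&=Y_k+hf(\bar Y_k)+\sqrt2\,(W(t_{k+1})-W(t_k))+\sqrt2\,\mathcal C_k,\end{aligned}\tag{2}$$

where, with $\zeta_k=\int_{t_k}^{t_{k+1}}(W(u)-W(t_k^\tau))\,\mathrm du$,

$$\mathcal C_k=f'(Y_k)\zeta_k\ \ \text{(RT-LMC)},\qquad \mathcal C_k=f(Y_k+\zeta_k)-f(Y_k)\ \ \text{(RRK-LMC)}.$$

For potentials with Lipschitz gradient and Hessian, that paper gives the error bound $O(dh^{3/2})$ beyond log-concavity. It gives no lower bound, which leaves a first question.

**(Q1).** *What is the true dimension dependence of RT-LMC and RRK-LMC?*

The closest results are those of Chen, Chewi, Lu & Zhang (2026), for strongly convex potentials with Lipschitz gradient and no bound on higher derivatives. They show that Heun's method needs $\tilde\Theta(d^{1/3}\epsilon^{-2/3})$ steps and that randomized midpoint methods need $\tilde\Omega(d^{1/3}\epsilon^{-1/3})$. Each of their lower bounds is a computation for a particular update rule. The lower bound of Cao, Lu & Wang (2021) covers all algorithms, but it concerns the approximation of a prescribed underdamped path.

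For unrestricted samplers, Zhou & Suzuki (2026) prove a lower bound of $\exp(\Omega(\log^{1/3}d))$ queries. At condition number 2 and constant total variation accuracy, $d^{o(1)}$ queries suffice (OpenAI, 2026). A polynomial lower bound should therefore rest on some feature of Langevin discretizations.

**(Q2).** *Can further randomization, higher derivatives or more smoothness produce a better constant-stepsize scheme?*

**Contributions.** We answer both questions, up to logarithms, for $d^{-1/4}\le\epsilon\le1$.

- We prove an oracle lower bound for all constant-stepsize schemes in Definition 2.1, which prescribes no algebraic form for the update. They need $\tilde\Omega(\min\{d^{1/3}\epsilon^{-2/3},d^{1/2}\})$ steps in $\mathcal W_2$, and $\tilde\Omega(d^{1/2})$ steps to reach total variation distance $1/4$. This holds even when the derivatives of $U$ from the third up to any fixed order have spectral norm at most $d^{-1/4}$.
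- We improve the error bound of RT-LMC and RRK-LMC to $\tilde O(\sqrt d\,h^{3/2})$ for small $h$. We use the assumptions of Anonymous (2027), with the Hessian Lipschitz condition removed.

Section 2 defines the class of schemes and explains the constructions. Section 3 states the results, and Appendices A and B prove them.

## 2 CONSTANT-STEPSIZE LANGEVIN SCHEMES

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm of a matrix or tensor. The Frobenius norm is $\|\cdot\|_F$, and $\|A\|_{S_4}=\|AA^T\|_F^{1/2}$ is the Schatten 4-norm. A random vector $Z$ has law $\mathcal L(Z)$ and norm $\|Z\|_{L^2}=(\mathbb E|Z|^2)^{1/2}$. Wasserstein and total variation distances are $\mathcal W_p$ and $\mathrm{TV}$. We put $I_k=[t_k,t_{k+1})$. A tilde on $O,\Omega,\Theta$ hides logarithms.

### 2.2 The class of schemes

For an integer $q\ge3$, let $\mathcal U_q(d,L)$ consist of the smooth potentials on $\mathbb R^d$ with

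$$\tfrac12I\preceq\nabla^2U\preceq\tfrac32I,\qquad|\nabla U(0)|\le\sqrt d,\qquad\|\nabla^jU\|\le L\quad(3\le j\le q).$$

**Definition 2.1.** An *$(s,q,M)$-scheme* on $\mathcal U_q(d,L)$, with stepsize $h$ and $n\ge1$ steps, works as follows. A random seed, independent of $W$, determines $Y_0$. In step $k=0,\dots,n-1$ the scheme reads $W$ on $[t_k,t_{k+1}]$. It chooses $s$ points one after another, receives $\nabla U,\dots,\nabla^qU$ at each, and produces $Y_{k+1}$.

Every choice is a Borel function of the seed and of the information received so far. These functions and the law of the seed do not depend on $U$. We require that for all $U\in\mathcal U_q(d,L)$ and $0\le k\le n$,

$$\|Y_n\|_{L^2}\le M\sqrt d,\qquad\big\|Y_n-Y_k-\sqrt2(W(t_n)-W(t_k))\big\|_{L^2}\le M\sqrt d\,(t_n-t_k+\sqrt h).\tag{3}$$

No consistency or order condition is imposed. Suppose that $\|Y_0\|_{L^2}=O(\sqrt d)$ and that each update differs from an Euler step by $O(h\sqrt d+h^2\|Y_k\|_{L^2})$ in $L^2$. The Euler map is a $(1-h/2)$-contraction, so for small $h$ comparison with LMC gives $\sup_k\|Y_k\|_{L^2}=O(\sqrt d)$. Summing the updates then gives (3).

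In particular, RT-LMC and RRK-LMC are $(3,3,M)$-schemes with $M$ independent of $d,h,n$. The term $\sqrt h$ in (3) also permits a final postprocessing step of length $O(\sqrt{dh})$.

### 2.3 Hard potentials and a new coupling: idea of the constructions

**Lower bound.** We perturb $|x|^2/2$ by a Gaussian field $H_0$, and introduce further fields $H_1,H_2,\dots$ correlated with it. At a sample from $\pi$, the value of $H_0$ has a large negative shift and the other values do not. A scheme can reproduce this pattern only through its derivative queries.

Brownian motion carries the output away from all but a few of the queries. This lets us build, from a Blaschke product, a combination of the $H_m$ that is independent of every reply and still gives $H_0$ substantial weight. That combination cannot have the required shift at the output.

Testing the components of a Gaussian field separately, with sequential Gaussian conditioning, is also the strategy of Zhou & Suzuki (2026). Their bound restricts the total number of queries. Ours allows polynomially many and weights each by its distance from the output. Blaschke products play a similar role in the classical proof of Müntz's theorem, and our integration by parts under $\pi$ is standard for spin glasses (Panchenko, 2013).

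**Upper bound.** We write the accumulated local errors of (2) as a stochastic integral. A predictable rotation of the Brownian increments then absorbs this integral into a new Brownian motion.

Changing the driving noise to gain accuracy is an idea of Davie (2014), and random rotations of Wiener space were studied by Üstünel & Zakai (1995). Malliavin calculus and Schatten 4-norms also enter the analysis of Heun's method by Chen, Chewi, Lu & Zhang (2026). That analysis uses stationarity and contraction of the numerical kernel, and we need neither.

## 3 MAIN RESULTS

All constants in the assumptions below are independent of $d$.

**Assumption 3.1** (Gradient Lipschitz condition). $U\in C^2$, $\|\nabla^2U\|\le L_1$ and $|\nabla U(0)|\le L_1'\sqrt d$.

**Proposition 3.2** (Finite-time error bounds after recoupling). *Let Assumption 3.1 hold, and let $h\le1/4$ and $t_n\le T$. Let $(Y_k)$ be RT-LMC or RRK-LMC started at $x$. On an extension of the probability space there is a Brownian motion $W'$ such that the solution $X'$ of (1), started at $x$ and driven by $W'$, satisfies*

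$$\max_{k\le n}\|Y_k-X'(t_k)\|_{L^2}\le C(T,L_1,L_1')\,(\sqrt d+|x|)\,h^{3/2}\log^3(1/h).$$

Two more assumptions give a bound for all times. Let $\nu p_t$ be the law at time $t$ of (1) started from $\nu$.

**Assumption 3.3** (Dissipativity). $\langle x,\nabla U(x)\rangle\ge\mu|x|^2-\mu'd$ for some $\mu,\mu'>0$.

**Assumption 3.4** (Exponential ergodicity). $\mathcal W_2(\nu p_t,\pi)\le\mathcal Ke^{-\lambda_0t}\mathcal W_2(\nu,\pi)$ for all $\nu$ and $t$, where $\lambda_0>0$.

Under Assumption 3.1, a log-Sobolev inequality implies Assumption 3.4 (Wang, 2020; see Proposition 3.8 of Anonymous, 2027).

**Theorem 3.5** (Upper bounds for RT-LMC and RRK-LMC). *Under Assumptions 3.1, 3.3 and 3.4 there are $C,\lambda,h_1>0$, independent of $d$, such that both algorithms satisfy, for $h\le h_1$ and all $n$,*

$$\mathcal W_2(\mathcal L(Y_n),\pi)\le C\sqrt d\,h^{3/2}\log^3(1/h)+Ce^{-\lambda nh}\,\mathcal W_2(\mathcal L(Y_0),\pi).$$

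Every $U\in\mathcal U_q(d,L)$ satisfies these assumptions with absolute constants and has an $L$-Lipschitz Hessian. For $L\le1$, the next theorem therefore applies within the setting of Anonymous (2027).

**Theorem 3.6** (Lower bound for all schemes). *Given $s,q,M$, there are $c,C_0,h_0>0$ with the following property. Let $h\le h_0$ and put*

$$\eta=\big(n+h^{-1}\log(1/h)\big)^{-1}.$$

*Assume $d\eta^2\ge C_0\log(1/\eta)$ and $L\ge(d\eta)^{-1/2}$. Then for every $(s,q,M)$-scheme on $\mathcal U_q(d,L)$ with stepsize $h$ and $n$ steps, some $U\in\mathcal U_q(d,L)$ satisfies*

$$\mathcal W_1(\mathcal L(Y_n),\pi)\ge\frac{c\sqrt d\,\eta^{3/2}}{\log(1/\eta)},\qquad\mathrm{TV}(\mathcal L(Y_n),\pi)\ge\frac45.$$

For $nh=O(\log(1/h))$, the first bound has order $\sqrt d\,h^{3/2}\log^{-5/2}(1/h)$. It applies once $dh^2$ exceeds a constant multiple of $\log^3(1/h)$.

**Proposition 3.7** (Mixing time). *Let $0<\epsilon\le1/2$.*

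*(i) Under the assumptions of Theorem 3.5, with $\|Y_0\|_{L^2}=O(\sqrt d)$, both RT-LMC and RRK-LMC reach $\mathcal W_2$-accuracy $\epsilon$ in $O(d^{1/3}\epsilon^{-2/3}\log^3(2d/\epsilon))$ steps.*

*(ii) Let $L\ge d^{-1/4}$ and $h\le h_0$. An $(s,q,M)$-scheme with $\mathcal W_2$-error at most $2\epsilon$ on all of $\mathcal U_q(d,L)$ has*

$$n\ge c\,\min\{d^{1/3}\epsilon^{-2/3},\,d^{1/2}\}\,\log^{-5/3}(2d).$$

*If instead its total variation error is at most $1/4$ on this class, then $n\ge c\,d^{1/2}\log^{-3/2}(2d)$. Here $c=c(s,q,M)>0$.*

**Scope.** The lower bounds do not cover variable stepsizes or queries of $U$ itself. Proposition 3.2 changes the Brownian motion, so it does not bound the strong error for the original $W$. For $\epsilon\ll d^{-1/4}$ the two parts of Proposition 3.7 do not match. A change of behavior is plausible there, since first-order rejection sampling implements proximal steps of size about $d^{-1/2}$ to high accuracy (Chen, Chewi, Daskalakis & Rakhlin, 2026).

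## A PROOFS OF THE UPPER BOUNDS

In this appendix $\Lambda=\log(1/h)$ and $D=\sqrt d+|x|$, and $\lesssim$ hides constants depending only on $T,L_1,L_1'$. The $\sigma$-field $\mathcal F_t$ is generated by all the $\tau_k$ and by $W$ up to time $t$.

### A.1 Absorbing a stochastic integral into the Brownian motion

For a bounded, progressively measurable $d\times d$ matrix process $\Theta$ on $[0,t_n)$, put

$$\bar\Theta_k=\frac1h\int_{I_k}\Theta(u)\,\mathrm du,\qquad Q_k=\frac1h\int_{I_k}\Theta(u)\Theta(u)^T\mathrm du.$$

We say that $\Theta$ has *size* $\beta>0$ if, for all $k<n$ and all deterministic $\alpha\in\mathbb R^n$,

$$\mathbb E\operatorname{tr}Q_k\le\beta^2h^2,\qquad\mathbb E\|Q_k\|_F^2\le\beta^2h^4,\qquad\mathbb E\Big\|\sum_k\alpha_k\bar\Theta_k\Big\|_F^2\le\beta^2h^2|\alpha|^2.\tag{4}$$

A sum of two processes of size $\beta$ has size $4\beta$, because $(A+B)(A+B)^T\preceq2AA^T+2BB^T$.

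**Lemma A.1.** *If $\Theta$ has size $\beta$, there is a Brownian motion $W'$ on an extended probability space with*

$$\sup_{t\le t_n}\Big\|W'(t)-W(t)-\int_0^t\Theta\,\mathrm dW\Big\|_{L^2}\lesssim\beta h^{3/2}\Lambda^2.$$

*Proof.* **Step 1: reduction to finite dimension.** Divide each of $I_0,\dots,I_n$ into many equal cells. The process $\Theta$ is an $L^2(\mathrm du\otimes\mathbb P)$-limit of uniformly bounded processes that are constant on cells and measurable at their left endpoints. Boundedness gives convergence in $L^4$ too. After doubling $\beta$, we may assume that $\Theta$ has this form and that the cells are as short as we wish.

Let $\mathcal H\subset L^2([0,t_{n+1});\mathbb R^d)$ be the space of functions constant on cells. Its orthonormal basis consists of the normalized cell indicators times coordinate vectors, ordered by time. The derivative $\xi$ of the piecewise linear interpolation of $W$ is standard Gaussian in $\mathcal H$.

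Call a random linear map on $\mathcal H$ *predictable* if the image of each basis vector is measurable at the left endpoint of its cell. Such a map $G$ satisfies $\mathbb E|G\xi|^2=\mathbb E\|G\|_F^2$.

**Step 2: rotation.** Let $K$ be a bounded, predictable, antisymmetric operator on $\mathcal H$. The Gram–Schmidt procedure gives $I+K=OR$, with $O$ orthogonal and $R$ upper triangular with positive diagonal. The column $O_i$ depends only on the first $i$ columns of $K$, so $O$ is predictable.

For fixed $v\in\mathcal H$, the partial products of $\exp(\mathrm i\langle v,O_j\rangle\xi_j+\frac12\langle v,O_j\rangle^2)$ form a bounded martingale. Since $\sum_j\langle v,O_j\rangle^2=|v|^2$, the vector $O\xi$ is standard Gaussian.

Using $R^TR=I+K^TK$ and $R_{ii}-1\ge\log R_{ii}$, we get

$$\begin{aligned}\|I+K-O\|_F^2=\|R-I\|_F^2&=\operatorname{tr}K^TK-2\sum_i(R_{ii}-1)\\&\le\operatorname{tr}K^TK-\log\det(I+K^TK)\le\tfrac12\|K\|_{S_4}^4.\end{aligned}$$

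Hence

$$\mathbb E|O\xi-\xi-K\xi|^2\le\tfrac12\mathbb E\|K\|_{S_4}^4.\tag{5}$$

**Step 3: choice of $K$.** Define $e_k:\mathbb R^d\to\mathcal H$ and $\theta_k:\mathcal H\to\mathbb R^d$ by

$$e_kz=h^{-1/2}\mathbf 1_{I_k}z,\qquad\theta_kv=h^{-1/2}\int_{I_k}\Theta(u)v(u)\,\mathrm du.$$

Then $\theta_k\theta_k^T=Q_k$, $\theta_ke_k=\bar\Theta_k$ and $\sqrt h\,\theta_k\xi=\int_{I_k}\Theta\,\mathrm dW$.

For $1\le i\le n$ let $B_i=\bar\Theta_{i-1}^T$, which is $\mathcal F_{t_i}$-measurable. Write $B_i^+$ and $B_i^-$ for its symmetric and antisymmetric parts. Set

$$\begin{aligned}K={}&\sum_{k=0}^{n-1}(e_{k+1}\theta_k-\theta_k^Te_{k+1}^T)+\sum_{i=1}^ne_iB_i^-e_i^T\\&+\sum_{p=1}^n\frac1{p(p+1)}\sum_{j=0}^{p-1}\sum_{i=1}^{n-p}\big(e_{i+p}B_i^+e_{i+j}^T-e_{i+j}B_i^+e_{i+p}^T\big).\end{aligned}$$

This operator is predictable and antisymmetric.

Split $\mathcal H$ into blocks according to the intervals $I_k$. Then $K$ is a linear combination, with total absolute weight $\lesssim\Lambda$, of operators having at most one nonzero block in each block row and block column. The Frobenius and $S_4$ norms of each such block are at most those of some $\theta_k$. So (4) and the triangle inequality give

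$$\mathbb E\|K\|_{S_4}^4\lesssim\Lambda^4n\beta^2h^4\lesssim\Lambda^4\beta^2h^3,\qquad\mathbb E\|\mathbf 1_{I_m}K\|_F^2\lesssim\Lambda^2\beta^2h^2.\tag{6}$$

**Step 4: the integral of $K\xi$.** We have $\int_0^{t_m}K\xi=\sqrt h\sum_{k<m}e_k^TK\xi$. We claim that for $1\le m\le n$,

$$\sum_{k<m}e_k^TK-\sum_{k<m}\theta_k=-\theta_{m-1}-B_me_m^T-\sum_{i=1}^{m-1}\sum_{b=0}^{n-i}a_{m-i,b}B_i^+e_{i+b}^T,\tag{7}$$

where $a_{l,b}=1/l$ for $b<l$ and $a_{l,b}=l/(b(b+1))$ for $b\ge l$.

The first sum in $K$ contributes $\sum_{k<m-1}\theta_k-\sum_{i\le m}B_ie_i^T$, and the second contributes $\sum_{i<m}B_i^-e_i^T$. In the third, with $l=m-i\ge1$, the coefficient of $B_i^+e_{i+b}^T$ is

$$\sum_{b<p<l}\frac1{p(p+1)}-\mathbf 1_{b\ge1}\frac{\min\{b,l\}}{b(b+1)}=\mathbf 1_{b=0}-a_{l,b}.$$

This proves (7).

Now $\sum_ba_{l,b}^2\le2/l$. Apply the last condition in (4) to each block column of the double sum in (7), and the first condition to the other two terms. The expected squared Frobenius norm of (7) is then $\lesssim\beta^2h^2\Lambda$. By predictability,

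$$\Big\|\int_0^{t_m}K\xi-\int_0^{t_m}\Theta\,\mathrm dW\Big\|_{L^2}\lesssim\beta h^{3/2}\Lambda^{1/2}.$$

For $t\in I_m$, both integrals over $[t_m,t]$ have $L^2$-norm $\lesssim\beta h^{3/2}\Lambda$, by (4), (6) and Cauchy–Schwarz.

Finally, obtain $W'$ from $t\mapsto\int_0^tO\xi$ by adding independent Brownian bridges on the cells. It is a Brownian motion. Both $W$ and $W'$ are arbitrarily close to their interpolations when the cells are short, so (5) and (6) finish the proof. □

### A.2 The local errors

Call a sequence of random vectors $(V_k)_{k<n}$ *absorbable* if some $\Theta$ of size $\lesssim D\Lambda$ satisfies

$$\max_{m\le n}\Big\|\sum_{k<m}V_k-\int_0^{t_m}\Theta\,\mathrm dW\Big\|_{L^2}\lesssim D\Lambda h^{3/2}.$$

The sum of two absorbable sequences is absorbable. Let $X$ solve (1) from $x$, driven by $W$. Gronwall's inequality gives $\|X(t)\|_{L^2}\lesssim D$.

**Lemma A.2.** *The sequence $E_k=\int_{I_k}\big(f(X(t_k^\tau))-f(X(t))\big)\mathrm dt$ is absorbable.*

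*Proof.* Let $P_t$ be the semigroup of (1). For $t,t'\le T$ and Lipschitz $g\in C^1(\mathbb R^d;\mathbb R^d)$,

$$\begin{gathered}\|\nabla P_tf\|\lesssim1,\qquad\|\nabla P_tg\|_F^2\lesssim t^{-1}P_t|g|^2,\\|P_tf(z)-P_{t'}f(z)|\lesssim(\sqrt d+|z|)\,|\sqrt t-\sqrt{t'}|.\end{gathered}\tag{8}$$

The first bound holds because the derivative of the flow has norm at most $e^{L_1T}$. The second follows by applying the Bismut–Elworthy–Li formula to each component of $g$ and summing. For the third, realize the time-$t$ law as that of $Z^t(1)$, where

$$Z^t(u)=z+t\int_0^uf(Z^t(v))\,\mathrm dv+\sqrt{2t}\,W(u),$$

and apply Gronwall's inequality to $Z^t-Z^{t'}$.

Since $P_{t'}f-P_tf=P_{t/2}(P_{t'-t/2}f-P_{t/2}f)$, the last two bounds give

$$\|\nabla P_{t'}f(z)-\nabla P_tf(z)\|_F\lesssim(\sqrt d+|z|)\,h/t\qquad(h\le t\le t'\le t+h).\tag{9}$$

By the Clark–Ocone formula, $E_k=\mathbb E[E_k\mid\mathcal F_0]+\int_0^{t_{k+1}}\Theta^k\mathrm dW$, where

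$$\Theta^k(u)=\sqrt2\int_{I_k}\big(\nabla P_{t_k^\tau-u}f-\nabla P_{t-u}f\big)(X(u))\,\mathrm dt$$

and $\nabla P_r:=0$ for $r<0$. Given $W$, the processes $\Theta^k$ are independent and centered. For $u\in I_i$ with $i\le k$, (8) and (9) yield

$$\|\Theta^k(u)\|\lesssim h,\qquad\|\Theta^k(u)\|_F\lesssim\frac{(\sqrt d+|X(u)|)\,h}{k-i+1}.\tag{10}$$

For $k\le i+1$ the second bound follows from the first.

We check (4) for $\Theta=\sum_{k<n}\Theta^k$. Orthogonality in $k$ gives $\mathbb E\|\Theta(u)\|_F^2\lesssim D^2h^2$, which is the first condition.

Independent centered matrices with $\|A_k\|_{S_4}\le b_k$ satisfy $\mathbb E\|\sum A_k\|_{S_4}^4\le3(\sum b_k^2)^2$. To see this, expand the trace, note that only paired indices contribute, and apply Hölder's inequality. Use this conditionally on $W$, with $\|A\|_{S_4}^2\le\|A\|\,\|A\|_F$ and (10). It gives $\mathbb E\|\Theta(u)\|_{S_4}^4\lesssim D^2h^4\Lambda^2$, and Jensen's inequality gives the second condition.

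For the third, orthogonality in $k$ and Young's convolution inequality give

$$\mathbb E\Big\|\sum_i\alpha_i\bar\Theta_i\Big\|_F^2\lesssim D^2h^2\sum_{k<n}\Big(\sum_{i\le k}\frac{|\alpha_i|}{k-i+1}\Big)^2\lesssim D^2h^2\Lambda^2|\alpha|^2.$$

It remains to bound

$$\sum_{k<m}E_k-\int_0^{t_m}\Theta\,\mathrm dW=\sum_{k<m}\mathbb E[E_k\mid\mathcal F_0]-\int_0^{t_m}\sum_{k\ge m}\Theta^k\,\mathrm dW.$$

The terms of the first sum on the right are independent and centered. By (8) their norms are $\lesssim Dh^{3/2}(k+1)^{-1/2}$. The integral on the right has second moment $\lesssim D^2h^3\sum_{i<m\le k<n}(k-i+1)^{-2}$. Both contributions have second moment $\lesssim D^2h^3\Lambda$. □

**Lemma A.3.** *For both algorithms, $(\mathcal C_k)$ is absorbable.*

*Proof.* We have $\zeta_k=\int_{I_k}w_k\,\mathrm dW$ with $w_k(u)=t_{k+1}-u-h\mathbf 1_{u<t_k^\tau}$. Direct calculation gives

$$|w_k|\le h,\qquad\int_{I_k}w_k=h^2(\tfrac12-\tau_k),\qquad\sigma_k^2:=\int_{I_k}w_k^2=h^3(\tfrac13-\tau_k+\tau_k^2).$$

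**• Part I: RT-LMC.** Take $\Theta=w_kf'(Y_k)$ on $I_k$, so that $\mathcal C_k=\int_{I_k}\Theta\,\mathrm dW$. Then $\|\Theta\|\lesssim h$, and the matrices $\bar\Theta_k=h(\frac12-\tau_k)f'(Y_k)$ are orthogonal in $L^2$. So $\Theta$ has size $\lesssim\sqrt d$.

**• Part II: RRK-LMC.** Let $g_k(z)=\mathbb E_Gf(z+\sigma_kG)-f(z)$, where $G$ is an independent standard Gaussian. Then $|g_k|\lesssim\sqrt d\,h^{3/2}$ and $\|g_k'\|\lesssim1$.

By the Clark–Ocone formula, $\mathcal C_k-g_k(Y_k)$ is the stochastic integral over $I_k$ of $w_k(u)\,\mathbb E[f'(Y_k+\zeta_k)\mid\mathcal F_u]$. This integrand has norm $\lesssim h$. Its average over $I_k$ has $\mathcal F_{t_k}$-conditional mean

$$h(\tfrac12-\tau_k)\,\mathbb E_Gf'(Y_k+\sigma_kG),$$

which is odd under $\tau_k\mapsto1-\tau_k$. The averages are therefore martingale differences for the filtration generated by $W|_{[0,t_k]}$ and $\tau_0,\dots,\tau_{k-1}$. So $(\mathcal C_k-g_k(Y_k))$ is absorbable.

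It remains to treat $(g_k(Y_k))$. Shifting the index changes partial sums by $O(\sqrt d\,h^{3/2})$, so we consider $g(Y_{k+1})$ with $g=g_{k+1}$ and $\sigma=\sigma_{k+1}$. For $u\in I_k$, the Malliavin derivative of (2) is

$$\mathcal D_uY_{k+1}=\sqrt2\big(I+hf'(\bar Y_k)\mathbf 1_{u<t_k^\tau}+w_k(u)f'(Y_k+\zeta_k)\big)=\sqrt2I+O(h)$$

in spectral norm. Thus

$$g(Y_{k+1})=\mathbb E[g(Y_{k+1})\mid\mathcal F_{t_k}]+\int_{I_k}\Theta\,\mathrm dW,\qquad\Theta(u)=\mathbb E[g'(Y_{k+1})\mathcal D_uY_{k+1}\mid\mathcal F_u].$$

Put $r=t_{k+1}-u$ and $\gamma=r^{-1/2}(W(t_{k+1})-W(u))$. Condition on $\mathcal F_u$ and on the Brownian bridge over $[u,t_{k+1}]$. Then $Y_{k+1}=z(\gamma)$ for a map $z$ with $\nabla z=\sqrt r(\sqrt2I+O(h))$. Gaussian integration by parts shows that

$$\hat\Theta(u):=r^{-1/2}\,\mathbb E[g(Y_{k+1})\gamma^T\mid\mathcal F_u]$$

satisfies $\|\Theta-\hat\Theta\|\lesssim h$ and $\|\hat\Theta\|\lesssim1$.

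We claim that for $h^3\le r\le h$,

$$\big|\mathbb E[g(Y_{k+1})\mid\mathcal F_u]\big|+\big\|\mathbb E[g(Y_{k+1})\gamma^T\mid\mathcal F_u]\big\|_F\lesssim\sqrt d\,h^3r^{-1/2}.\tag{11}$$

Keep the same conditioning. Let $\varepsilon=\sigma/\sqrt{2r}\le1$ and $\gamma'=\sqrt{1-\varepsilon^2}\,\gamma+\varepsilon G$. The bound on $\nabla z$ gives

$$\|z(\gamma)+\sigma G-z(\gamma')\|_{L^2}\lesssim\sqrt d\,(h\sigma+\sigma^2r^{-1/2})\lesssim\sqrt d\,h^3r^{-1/2}.$$

Bessel's inequality gives $\|\mathbb E[V\gamma^T]\|_F\le\|V\|_{L^2}$ for any random vector $V$. So in proving (11) we may replace $g(z(\gamma))$ by $F(\gamma')-F(\gamma)$, where $F=f\circ z$. This difference has mean zero, and

$$\mathbb E[(F(\gamma')-F(\gamma))\gamma^T]=(\sqrt{1-\varepsilon^2}-1)\,\mathbb E\nabla F(\gamma)$$

has Frobenius norm $\lesssim\varepsilon^2\sqrt{dr}$. This proves (11).

It follows that $\|\hat\Theta(u)\|_F\lesssim\sqrt d\min\{1,h^3/r\}$. Integrating over $r\in(0,h)$, and using $\|\hat\Theta\hat\Theta^T\|_F\le\|\hat\Theta\|\,\|\hat\Theta\|_F$, we obtain

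$$\operatorname{tr}Q_k\lesssim dh^2,\qquad\|Q_k\|_F\lesssim\sqrt d\,h^2\Lambda.$$

By the Itô isometry, $\mathbb E[\bar\Theta_k\mid\mathcal F_{t_k}]=\hat\Theta(t_k)$, which has Frobenius norm $\lesssim\sqrt d\,h^2$. The centered parts of the $\bar\Theta_k$ are orthogonal, and $\|\bar\Theta_k\|_F^2\le\operatorname{tr}Q_k$. Therefore

$$\mathbb E\Big\|\sum_k\alpha_k\bar\Theta_k\Big\|_F^2\lesssim(dh^2+ndh^4)|\alpha|^2\lesssim dh^2|\alpha|^2.$$

So $\Theta$ has size $\lesssim\sqrt d\,\Lambda$. Finally, (11) with $r=h$ bounds the sum of the conditional means by a constant times $n\sqrt d\,h^{5/2}\lesssim\sqrt d\,h^{3/2}$. □

### A.3 Completion of the proofs

*Proof of Proposition 3.2.* For a bounded measurable path $v$, let $\Gamma(v)$ solve $z(t)=x+\int_0^tf(z(u))\,\mathrm du+\sqrt2v(t)$. For random paths, Gronwall's inequality gives

$$\sup_{t\le t_n}\|\Gamma(v)(t)-\Gamma(v')(t)\|_{L^2}\lesssim\sup_{t\le t_n}\|v(t)-v'(t)\|_{L^2}.\tag{12}$$

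Summing (2) and using $\|\mathcal C_k\|_{L^2}\lesssim\sqrt d\,h^{3/2}$, we similarly get $\|Y_k\|_{L^2}\lesssim D$.

On each $I_k$, let $\tilde Y$ solve (1), driven by $W$, from $\tilde Y(t_k)=Y_k$. Define

$$\tilde E_k=\int_{I_k}\big(f(\tilde Y(t_k^\tau))-f(\tilde Y(t))\big)\mathrm dt,\qquad\rho_k=h\big(f(\bar Y_k)-f(\tilde Y(t_k^\tau))\big).$$

On $I_k$ we have $\|\tilde Y(t)-Y_k\|_{L^2}\lesssim D\sqrt h$. Hence $\|\tilde E_k\|_{L^2}\lesssim Dh^{3/2}$ and $\|\rho_k\|_{L^2}\lesssim Dh^{5/2}$. By (2),

$$\tilde Y=\Gamma(W+V),\qquad V(t)=\sum_{t_{k+1}\le t}\Big(\mathcal C_k+\frac{\tilde E_k+\rho_k}{\sqrt2}\Big).$$

Both $\tilde E_k$ and $E_k$ are centered given $W,\tau_0,\dots,\tau_{k-1}$. With Lemma A.3 this gives $\|V(t)\|_{L^2}\lesssim D\Lambda h$. By (12), $\|Y_k-X(t_k)\|_{L^2}\lesssim D\Lambda h$.

Next, $|\tilde E_k-E_k|\lesssim h|Y_k-X(t_k)|$, and these differences are orthogonal. Their partial sums therefore have $L^2$-norm $\lesssim D\Lambda h^{3/2}$. Lemmas A.2 and A.3 now provide $\Theta$ of size $\lesssim D\Lambda$ with

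$$\sup_{t\le t_n}\Big\|V(t)-\int_0^t\Theta\,\mathrm dW\Big\|_{L^2}\lesssim D\Lambda h^{3/2}.$$

Take $W'$ from Lemma A.1 and apply (12) to $W+V$ and $W'$. □

*Proof of Theorem 3.5.* Integration by parts gives $\int\langle x,\nabla U\rangle\,\mathrm d\pi=d$, so $\int|x|^2\mathrm d\pi\le(1+\mu')d/\mu$. Choose $T\ge2$ with $\mathcal Ke^{-\lambda_0(T-1)}\le1/4$, and write $\delta_m=\mathcal W_2(\mathcal L(Y_m),\pi)$.

Apply Proposition 3.2 conditionally on $Y_m$, and note that $\|Y_m\|_{L^2}\le\delta_m+C\sqrt d$. With $\varepsilon_h=Ch^{3/2}\Lambda^3$, we obtain

$$\delta_{m+k}\le(\mathcal Ke^{-\lambda_0kh}+\varepsilon_h)\,\delta_m+\sqrt d\,\varepsilon_h\qquad(kh\le T).$$

Choose $h_1$ so that $\varepsilon_h\le1/4$ for $h\le h_1$. For $k=\lfloor T/h\rfloor$, the coefficient of $\delta_m$ is then at most $1/2$. Iterate over blocks of this length and use the same inequality on the last, incomplete block. This proves the theorem with $\lambda=(\log2)/T$. □

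## B PROOFS OF THE LOWER BOUNDS

Put $\ell=\log(1/\eta)$. Note that $\eta\le h$ and $n\le1/\eta\le\sqrt d$, and that $d\ge C_0$ may be assumed large. A ball of radius $r\sqrt d$ in $\mathbb R^d$ has volume at most $(5r)^d$.

### B.1 Few queries lie near the output

Define

$$\Pi(x)=\frac{\eta^{-1/2}x}{\sqrt{d+|x|^2}},\qquad y(z,z')=\frac1{1+|z-z'|^2}.$$

The map $\Pi$ takes values in the ball $\mathbb B$ of radius $\eta^{-1/2}$, and $\|\nabla^j\Pi\|\le C_j\eta^{-1/2}d^{-j/2}$. The constants $C_j$ do not depend on $d$. Indeed, the map $x\mapsto x/\sqrt{1+|x|^2}$ preserves subspaces, and its $j$-th directional derivatives involve at most $j+1$ dimensions.

That map is the gradient of the convex function $\sqrt{1+|x|^2}$, whose Hessian is at least $(1+|x|^2)^{-3/2}I$. Integrating along a segment shows that for $|x|\le\rho\sqrt d$ and all $x'$,

$$y(\Pi x,\Pi x')\le\frac{(2+\rho)^6\,\eta}{\min\{|x-x'|^2/d,\,1\}}.\tag{13}$$

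Let $x_1,\dots,x_{sn}$ be the query points, and put $y_i=y(\Pi Y_n,\Pi x_i)\in(0,1]$.

**Lemma B.1.** *There is $C_1=C_1(s,M)$ such that $\mathbb P(\sum_iy_i\le C_1)\ge0.99$ for every $U\in\mathcal U_q(d,L)$.*

*Proof.* Fix a large integer $J=J(M)$ and take $h_0\le J^{-2}$. Consider $j\in\{J,2J,4J,\dots\}$ with $j\le\min\{n,1/(Jh)\}$. Put $t=jh$ and

$$Z_j=Y_{n-j}+\sqrt2\,(W(t_n)-W(t_{n-j})).$$

Given the first $n-j$ steps, $Z_j$ has density at most $(3\sqrt t)^{-d}$. The probability that a query from those steps lies within $\sqrt{dt}/5$ of $Z_j$ is therefore at most $sn3^{-d}$. By (3),

$$\mathbb P\big(|Y_n-Z_j|>\sqrt{dt}/10\big)\le200M^2(jh+1/j).$$

Sum over $j$, and also exclude the event $|Y_n|>20M\sqrt d$. The total failure probability is at most $sn^23^{-d}+800M^2/J+1/400$. This is below $0.01$ for large $J$ and $C_0$.

On the remaining event, take a query from step $n-1-m$ with $m\ge J$. Using the largest admissible $j\le m$, its squared distance from $Y_n$ is at least $d\min\{mh,1/J\}/200$. By (13) and the definition of $\eta$,

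$$\sum_iy_i\le sJ+C(M)\,s\eta\sum_{m=1}^n\Big(1+\frac1{mh}\Big)\le C_1.\qquad\square$$

### B.2 The random potential

Let $\mathsf L_m$ be the Laguerre polynomials, orthonormal for $e^{-\lambda}\mathrm d\lambda$ on $(0,\infty)$. Let $(H_m)_{m\ge0}$ be centered, jointly Gaussian fields on $\mathbb R^d$, independent of the seed and of $W$, with

$$\mathbb E\,H_m(z)H_l(z')=\int_0^\infty\mathsf L_m(\lambda)\mathsf L_l(\lambda)\,e^{-\lambda(1+|z-z'|^2)}\,\mathrm d\lambda.$$

This is a valid covariance because each kernel $e^{-\lambda|z-z'|^2}$ is positive semidefinite. It is smooth, so the fields have smooth versions. Each $H_m(z)$ has variance one. The Laplace transform of $\mathsf L_m$ at $p$ is $(p-1)^m/p^{m+1}$, so

$$\kappa_m(z,z'):=\mathbb E\,H_m(z)H_0(z')=y(1-y)^m,\qquad y=y(z,z').\tag{14}$$

For a small constant $a>0$, put $A=a\eta\sqrt{d/\ell}$ and define

$$U(x)=\tfrac12|x|^2+AH_0(\Pi x),\qquad S(x)=\sum_{m\ge0}\frac{|H_m(\Pi x)+A\mathbf 1_{m=0}|}{(1+m)^2}.$$

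The statistic $S$ will separate the target from the output.

**Lemma B.2.** *For $0<\delta\le1/2$ there are $a=a(\delta,q)>0$ and an event $\mathcal E$ of probability at least $1-\delta$, determined by the fields, on which $U\in\mathcal U_q(d,L)$ and $\operatorname{Lip}(S)\le C(\delta)\sqrt{\ell/\eta}$.*

*Proof.* The recurrence $\lambda\mathsf L_m=(2m+1)\mathsf L_m-(m+1)\mathsf L_{m+1}-m\mathsf L_{m-1}$ gives

$$\int_0^\infty\lambda^j\mathsf L_m^2e^{-\lambda}\mathrm d\lambda\le C_j(1+m)^j.$$

Also $e^{-\lambda|z|^2}=\mathbb Ee^{\mathrm i\sqrt{2\lambda}\langle G,z\rangle}$ for a standard Gaussian $G$. Hence, for unit vectors $v_i$, the variable $\nabla^jH_m(z)[v_1,\dots,v_j]$ has standard deviation at most $\sigma=C_j(1+m)^{j/2}$.

Regard it as a Gaussian process in $(z,v_1,\dots,v_j)$ with $z\in\mathbb B$. By the same bound for $j+1$, its canonical metric is at most

$$C_j\sigma\Big(\sqrt{1+m}\,|z-z'|+\sum_i|v_i-v_i'|\Big).$$

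Its covering number at radius $\sigma\varepsilon$, for $\varepsilon\le2$, is thus at most $(C_j\sqrt{(1+m)/\eta}/\varepsilon)^{(j+1)d}$. Dudley's entropy bound gives

$$\mathbb E\sup_{\mathbb B}\|\nabla^jH_m\|\le C_j(1+m)^{j/2}\sqrt{d\log((2+m)/\eta)}.$$

Taking $j=1$ and summing over $m$ yields $\mathbb E\operatorname{Lip}(S)\le C\sqrt{\ell/\eta}$. Taking $m=0$ and using the chain rule yields

$$\mathbb E\sup_x\|\nabla^j(AH_0\circ\Pi)(x)\|\le C_j\,a\,(d\eta)^{1-j/2}.$$

Apply Markov's inequality with $a$ small. With probability at least $1-\delta$, the Lipschitz bound holds and these suprema are at most $\frac12(d\eta)^{1-j/2}$ for all $1\le j\le q$. Since $d\eta\ge1$, this implies $U\in\mathcal U_q(d,L)$. □

### B.3 The statistic is small under the target

**Lemma B.3.** *We have $\mathbb E\int S\,\mathrm d\pi\le4+2A(\delta+C\eta^{1/4})$, with $C$ absolute.*

*Proof.* Let $p$ be the density of $\pi$ with respect to $N(0,I)$, so $p\propto e^{-AH_0\circ\Pi}$. Fix $x$ and $m$, and put $g=H_m(\Pi x)$ and $R=g+A\mathbf 1_{m=0}$. Decompose $H_0(\cdot)=\kappa_m(\Pi x,\cdot)g+H^\perp(\cdot)$, where $H^\perp$ is independent of $g$. With $H^\perp$ fixed,

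$$\partial_gp(x)=Ap(x)\Big(\int\kappa_m(\Pi x,\Pi x')\,\pi(\mathrm dx')-\mathbf 1_{m=0}\Big).$$

Gaussian integration by parts in $g$ gives

$$\mathbb E[R\tanh(R)\,p(x)]=\mathbb E[\tanh'(R)\,p(x)]+A\,\mathbb E\Big[\tanh(R)\,p(x)\int\kappa_m(\Pi x,\Pi x')\,\pi(\mathrm dx')\Big].$$

We have $|R|\le1+R\tanh R$ and $0\le\kappa_m\le y$. Integrate over $x$ and sum over $m$ with weights $(1+m)^{-2}$. This gives

$$\mathbb E\int S\,\mathrm d\pi\le4+2A\,\mathbb E\iint y(\Pi x,\Pi x')\,\pi(\mathrm dx)\pi(\mathrm dx').$$

The double integral is at most one, so $\mathcal E^c$ contributes at most $\delta$ to its expectation.

On $\mathcal E$ we have $\langle x,\nabla U(x)\rangle\ge|x|^2/4-d$, so $\int|x|^2\mathrm d\pi\le8d$. The bound $\nabla^2U\preceq\frac32I$ makes the Lebesgue density of $\pi$ at most $2^{-d}$. Every ball of radius $\sqrt d/10$ therefore has mass at most $4^{-d}$. By (13), the double integral is at most

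$$8\rho^{-2}+4^{-d}+100(2+\rho)^6\eta.$$

Take $\rho=\eta^{-1/8}$. □

### B.4 The statistic is large at the output

**Lemma B.4.** *There is a random variable $S'\ge0$ with $\mathbb ES'\le2$ such that, almost surely,*

$$S(Y_n)+S'\ge\frac A{128}\exp\Big(-38q\sum_iy_i\Big).$$

*Proof.* **Step 1: conditioning.** Put $z=\Pi Y_n$ and $z_i=\Pi x_i$. The derivatives $\partial^\alpha H_0(z_i)$ with $1\le|\alpha|\le q$ determine the reply at $x_i$. Condition on the seed and on $W$, and reveal these scalars one at a time. Each location is determined by the scalars already revealed. By induction, the conditional law of the fields is given by Gaussian regression, as if the locations had been fixed in advance.

In particular, $H_m(z)$ has conditional variance at most one and conditional mean

$$\mu_m=\sum_i\sum_{1\le|\alpha|\le q}b_{i,\alpha}\,\partial_{z'}^\alpha\kappa_m(z,z')\big|_{z'=z_i},\tag{15}$$

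where the coefficients $b_{i,\alpha}$ do not depend on $m$. Set $S'=\sum_m(1+m)^{-2}|H_m(z)-\mu_m|$. Then $\mathbb ES'\le2$.

**Step 2: a linear relation among the means.** For complex $v$, define

$$B(v)=\prod_i\Big(\frac{v-y_i}{v+y_i}\Big)^{2q},\qquad\phi(v)=\int_0^vw^3B(w)\,\mathrm dw,\qquad\psi(v)=\frac{\phi(v)}v=\sum_{m\ge0}c_m(1-v)^m.$$

These functions are analytic on $\operatorname{Re}v>-\min_iy_i$. So the series has radius of convergence greater than one and can be differentiated termwise on $(0,1]$. By (14),

$$\sum_mc_m\kappa_m(z,z')=\phi(y(z,z')).$$

The derivatives $\phi',\dots,\phi^{(q)}$ vanish at every $y_i$. By the chain rule, all $z'$-derivatives of the right side of orders $1,\dots,q$ vanish at every $z_i$. So (15) gives

$$\sum_mc_m\mu_m=0.\tag{16}$$

**Step 3: upper bounds on the coefficients.** On the right half-plane $|B|\le1$. On the disk $|1-v|<1$ we have $\operatorname{Re}v\ge|v|^2/2$, so Cauchy's estimate gives $|B'(v)|\le2/|v|^2$. On this disk, therefore,

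$$|\phi|\le|v|^4/4,\qquad|\phi'|\le|v|^3,\qquad|\phi''|\le3|v|^2+2|v|.$$

It follows that $|\psi|\le2$ and $|\psi''|\le13$. Cauchy's estimates give $|c_m|\le2$ and $m(m-1)|c_m|\le13$. Hence $|c_m|\le32(1+m)^{-2}$.

**Step 4: a lower bound on $c_0$.** For $0<b\le1$, splitting the integral at $v=2b$ gives

$$\int_0^14v^3\log\Big|\frac{v+b}{v-b}\Big|\,\mathrm dv\le4b\int_0^2\log\Big|\frac{t+1}{t-1}\Big|\,\mathrm dt+\int_0^116bv^2\,\mathrm dv\le19b,$$

since the integral in $t$ equals $3\log3$. Now $B\ge0$ on $[0,1]$. Jensen's inequality for the density $4v^3$ yields

$$c_0=\int_0^1v^3B(v)\,\mathrm dv\ge\tfrac14\exp\Big(-38q\sum_iy_i\Big).$$

Finally, (16) and Step 3 give

$$Ac_0=\sum_mc_m(\mu_m+A\mathbf 1_{m=0})\le32\,(S(Y_n)+S').\qquad\square$$

### B.5 Completion of the proofs

*Proof of Theorem 3.6.* Put $c_*=\frac14e^{-38qC_1}$ and $\delta=10^{-4}c_*$, and take $a$ from Lemma B.2. Choose $h_0$ so small that $C\eta^{1/4}\le\delta$ in Lemma B.3. Let $\vartheta=Ac_*/128$. Since $A\ge a\sqrt{C_0}$, a large $C_0$ ensures $\vartheta\ge200$.

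When $\sum_iy_i\le C_1$, Lemma B.4 gives $S(Y_n)+S'\ge4\vartheta$. Lemmas B.1 and B.3, with Markov's inequality, now give

$$\mathbb P\big(\mathcal E\cap\{S(Y_n)<2\vartheta\}\big)\le0.01+\frac1\vartheta,\qquad\mathbb E\,\pi(S>\vartheta)\le\frac4\vartheta+\frac{512\,\delta}{c_*}.$$

The two bounds add up to less than $0.1$, and $\mathbb P(\mathcal E)\ge1/2$. So some realization of the fields in $\mathcal E$ satisfies

$$\mathbb P(S(Y_n)<2\vartheta)+\pi(S>\vartheta)\le\tfrac15,$$

where the probability is now over the seed and $W$ alone. Its potential belongs to $\mathcal U_q(d,L)$, and the total variation bound follows.

In any coupling of $Y_n$ with $X\sim\pi$, we have $S(Y_n)-S(X)\ge\vartheta$ with probability at least $4/5$. Hence

$$\mathcal W_1(\mathcal L(Y_n),\pi)\ge\frac{4\vartheta}{5\operatorname{Lip}(S)}\ge\frac{c\sqrt d\,\eta^{3/2}}\ell.\qquad\square$$

*Proof of Proposition 3.7.* For (i), apply Theorem 3.5 with $h=c(\epsilon/\sqrt d)^{2/3}\log^{-2}(2d/\epsilon)$ and $n=\lceil Ch^{-1}\log(2d/\epsilon)\rceil$.

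For (ii), we may assume that $d$ is large and $n\le\sqrt d$. We first show that $nh$ is bounded below. Fix $u$ with $|u|=\sqrt d$. Run the scheme on the two potentials $|x\mp u|^2/2$ with the same seed and Brownian motion, and call the outputs $Y_n^\pm$.

Either accuracy requirement forces $\|Y_n^+-Y_n^-\|_{L^2}\ge\sqrt d/2$. For $\mathcal W_2$, compare the means. For total variation, each of the two events $\pm\langle Y_n^\pm,u\rangle\ge d/2$ has probability at least $5/8$, so both occur with probability at least $1/4$.

On the other hand, (3) with $k=0$ bounds this distance by $2M\sqrt d\,(nh+\sqrt{nh})$. Thus $nh\ge c$, and so

$$1/\eta\le Cn\log(2d),\qquad\ell\le C\log(2d).$$

If $d\eta^2<C_0\ell$, these bounds give $n\ge c\sqrt d\log^{-3/2}(2d)$, which implies both claims.

Otherwise Theorem 3.6 applies, since $(d\eta)^{-1/2}\le d^{-1/4}\le L$. It rules out total variation error $1/4$. For $\mathcal W_2$ it gives $2\epsilon\ge c\sqrt d\,n^{-3/2}\log^{-5/2}(2d)$, that is, $n\ge c\,d^{1/3}\epsilon^{-2/3}\log^{-5/3}(2d)$. □
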